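# Two Values per Step: The Optimal Cost of Closing the ZO–FO Gap in the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Farzin, Braun and Shames showed that the mean iterate of a Gaussian zeroth-order (ZO) method decays at the rate of its first-order (FO) counterpart, down to a residual neighbourhood, if enough directions are averaged at each step. We prove that their methods need a number of directions linear in the dimension $n$, and we remove this cost by reweighting. With two function values per iteration, in any dimension, the mean of the weighted method converges to the exact minimiser at the FO rate, including the accelerated rate. No variance assumption is needed. For smooth strongly convex functions with condition number $\kappa$, we then show that relative bias $\varepsilon$ costs exactly $\Theta(\min\{n,\sqrt\kappa\log(1/\varepsilon)\})$ function values. The weighted method has variance exponential in $n$. We prove that this is unavoidable for every algorithm that attains a small bias with at most $n/2$ values.

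## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ has an $L$-Lipschitz gradient and is accessible only through exact values. We ask how many values a randomised algorithm needs for the *mean* of its output to behave like the iterate of a gradient method.

*Motivation:* The mean iterate is what independent runs produce when averaged, so its error is the part that replication cannot remove. It is also the quantity for which Farzin, Braun and Shames [FBS26] obtained FO decay rates using input-to-state stability (ISS). They left open whether the number of function values, as well as the number of iterations, can be independent of $n$.

*The dimension-dependence gap:* The classical bounds of [NS17] lose a factor $n$ against FO methods. Theorems 3–6 of [FBS26] move this factor out of the iteration count for gradient descent (GD), the heavy ball method (HB) and Nesterov's accelerated gradient (NAG). For GD on a $\beta$-strongly convex function, their mean iterate approaches a ball whose radius is a class-$\mathcal K$ function of
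$$\frac{h\mu L}{2}(n+3)^{3/2}+hL\sqrt{\frac{2h\sigma^2}{t(\beta-2L^2h)}}.$$
Here $h$ is the step size, $\mu$ the smoothing parameter, $t$ the number of directions and $\sigma^2$ an assumed variance bound. Since the variance is of order $n\|\nabla f\|^2$, the dimension returns through $t$. The analysis also requires $h<\beta/(2L^2)$ and momentum $O(\kappa^{-2})$, where $\kappa=L/\beta$, which excludes acceleration.

*Related work:* The follow-up [FPBS26] eliminates the variance by using at least $n+1$ deterministic directions per step. The bounds of [YYFL23, Aki26] replace $n$ by spectral sums of the Hessian, but these bounds are still at least $n$ under strong convexity. Exact mean-square stability conditions for quadratics appear in [SZL+26]. The lower bounds of [WZZ+26, DDL+26] concern the error of the output itself and do not apply to its mean. Low-bias estimators of a minimiser from stochastic gradients are constructed in [ACJ+21].

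Several of our tools come from quantum query complexity. The density behind our oracle is the output law of Jordan's gradient algorithm [Jor05] with a Gaussian window; see [AHF+25] for that algorithm's use in optimisation. The fact that one quantum query corresponds to two classical ones in expectation underlies the polynomial method [BBC+01]; see also [KLW15]. Signed weights are standard in quasiprobability simulation [PWB15]. Determinants serve as lower-bound witnesses in [Chi26, ACF+26], and the latter obtains a quantum bound $\Omega(\min\{n,\sqrt\kappa\})$ at constant accuracy. We use this idea and compute the correlation of our witness exactly, which gives the dependence on $\varepsilon$. All algorithms below are classical.

*Contributions:*

(i) We give a weighted ZO counterpart of GD, HB and NAG that uses two values per iteration. Its mean follows any FO trajectory converging to an asymptotically stable equilibrium, uniformly in time and without convexity (Theorem 1).

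(ii) Under strong convexity, the mean converges to the minimiser itself at the FO rate. This holds for all $h\in(0,2/L)$ in GD and for the accelerated tuning of NAG (Theorem 2).

(iii) We determine the optimal number of values up to universal constants (Theorem 3). In particular, $n+1$ values give arbitrarily small bias for every $\kappa$, whereas $n-1$ values do not.

(iv) We show that a budget of at most $n/2$ values forces exponential variance (Theorem 4). For the unweighted ZO-GD of [FBS26], we locate the sharp threshold $t\sim nhL/(2-hL)$ below which even the mean can be unbounded (Theorem 5).

As in [FBS26], the positive results concern the mean. By (iv), the weighted method is not a practical substitute for a single run of an ordinary optimiser.

*Outline:* Section 2 collects the tools, Section 3 states the results, Section 4 evaluates the bounds in two examples, and Section 5 concludes. Proofs and further remarks are in Appendices A–D.

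*Notation:* Norms are Euclidean or spectral, $\mathcal B_r(x)$ is a closed ball, $\mathcal B_r=\mathcal B_r(0)$, and $e_i$ is a coordinate vector. Methods start at the origin unless stated otherwise. The class $\mathcal F$ consists of the $\beta$-strongly convex, $L$-smooth functions on $\mathbb R^n$ whose minimiser satisfies $\|x^*\|\le R$. We assume $\kappa=L/\beta>1$.

## 2 Preliminaries

### 2.1 Dynamical systems and perturbations

We write an FO method as
$$z_{k+1}=w(z_k):=Az_k+B\nabla f(Pz_k),\qquad z_0=0,\qquad x_k=Tz_k.\tag{2}$$
For GD, $A=P=T=I$ and $B=-hI$. For HB and NAG, $z_k=(x_{k-1},x_k)$ and
$$A=\begin{bmatrix}0&I\\-h_2I&(1+h_2)I\end{bmatrix},\qquad B=\begin{bmatrix}0\\-h_1I\end{bmatrix},\qquad T=[0\ \ I],$$
with $P=T$ for HB and $P=TA$ for NAG. The randomly perturbed system is
$$Z_{k+1}=w(Z_k)+q_k,\qquad Z_0=0,\qquad E\|q_k\|^2\le s_k^2.\tag{3}$$
The next lemma adapts standard ISS arguments [JW01] to (3).

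**Lemma 1.** *Let $w$ be $\Lambda$-Lipschitz.*

*(i) $E\|Z_k-z_k\|\le\sum_{j<k}\Lambda^{k-1-j}s_j$. This also holds if $w$ varies with $k$.*

*(ii) If $V\ge0$ is $\ell$-Lipschitz and $V\circ w\le\rho V$, then $EV(Z_k)\le\rho^kV(0)+\ell\sum_{j<k}\rho^{k-1-j}s_j$.*

*(iii) Suppose $\|w^k(z)-z^e\|\le C\rho_0^k\|z-z^e\|$ for all $z$ and $k$. For every $\rho\in(\rho_0,1)$, there is a function $V$ as in (ii) with $\|z-z^e\|\le V(z)\le C\|z-z^e\|$.*

*(iv) Suppose $z_k$ converges to an asymptotically stable equilibrium. For every $r>0$, there is $\bar q>0$, independent of the perturbations, such that $\Pr(\sup_k\|Z_k-z_k\|>r)\le\bar q^{-2}\sum_ks_k^2$.*

### 2.2 Gaussian smoothing

Let $f_\mu(x)=Ef(x+\mu u)$ with $u\sim\mathcal N(0,I)$. This function is $C^\infty$ and inherits the smoothness and strong convexity constants of $f$. The *unweighted* methods ZO-GD, ZO-HB and ZO-NAG replace $\nabla f$ in (2) by
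$$g_\mu(x)=\frac1t\sum_{i=1}^t\frac{f(x+\mu u_i)-f(x)}{\mu}\,u_i,$$
with independent standard Gaussian $u_i$. Its mean is $\nabla f_\mu(x)$ [NS17].

**Lemma 2.** *Let $f$ be $L$-smooth, $Q=\frac1t\sum_iu_iu_i^\top$ and $\nu^2=L^2\big(n+\frac{(n+2)^3}{4t}\big)$. For all $x,g\in\mathbb R^n$,*
$$\|\nabla f_\mu(x)-\nabla f(x)\|\le L\mu\sqrt n,\qquad E\|Qg-g\|^2=\tfrac{n+1}{t}\|g\|^2,\qquad E\|g_\mu(x)-Q\nabla f(x)\|^2\le\mu^2\nu^2.$$

## 3 ZO methods as reweighted FO methods

An unbiased gradient estimate does not give an unbiased trajectory, because the next gradient is a nonlinear function of that estimate. We therefore construct an oracle that approximately reproduces the mean of *every* Lipschitz function of the gradient.

### 3.1 A weighted two-point oracle

The inputs are a point $y$, a positive bound $G\ge\|\nabla f(y)\|$ and a tolerance $\delta>0$. Set $\mu=\delta/(L\sqrt n)$. Independently draw $u,u'\sim\mathcal N(0,I)$ and $\xi$ uniform on $\mathcal B_{2G}$, and compute
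$$\omega=\frac{(2G/(L\mu))^n}{\Gamma(n/2+1)}\cos\left(\frac{f(y+\mu u)-f(y+\mu u')-\mu\langle\xi,u-u'\rangle}{L\mu^2}\right).\tag{4}$$
Using an independent fair coin, return
$$(g,W)=(\xi,\,2\omega)\qquad\text{or}\qquad(g,W)=(0,\,2-2\omega).\tag{5}$$
Thus $\xi$ is a guess of the gradient, and the signed weight makes wrong guesses cancel in expectation.

**Lemma 3.** *Let $f$ be $L$-smooth. There is a probability measure $\pi_y$ on $\mathcal B_{2G}$ such that, for every locally bounded Borel function $\Psi$,*
$$E[W\Psi(g)]=\int\Psi\,d\pi_y,\qquad\int\|g-\nabla f(y)\|^2\,d\pi_y(g)\le\delta^2.$$
*Moreover, $|W|\le2+2(5G/\delta)^n$.*

The *weighted counterpart* of (2) takes a positive bound $G_0\ge\|\nabla f(0)\|$ and tolerances $\delta_k>0$. On $\mathcal F$ we use $G_0=LR$. Start from $\zeta_0=0$ and $M_0=1$. At step $k$, call (4)–(5) with $y=P\zeta_k$, $G=G_0+L\|y\|$ and $\delta=\delta_k$, and set
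$$\zeta_{k+1}=A\zeta_k+Bg_k,\qquad M_{k+1}=M_kW_k.\tag{6}$$
The reported iterate is $\tilde z_k=M_k\Pi(\zeta_k)$, where $\Pi$ is the projection onto $\mathcal B_D$. Unless stated otherwise, $D=\infty$. We write $\bar z_k=E\tilde z_k$ and $\bar x_k=T\bar z_k$.

Each iteration uses two values of $f$. The values affect only the weights, so all queries can be made in parallel.

**Lemma 4.** *There is a process of the form (3), with $s_k=\|B\|\delta_k$, such that $E[M_k\Psi(\zeta_k)]=E\Psi(Z_k)$ for all $k$ and all locally bounded Borel $\Psi$. This also holds if $A$ and $P$ vary with $k$.*

The perturbation in Lemma 4 is controlled by the smoothing parameter alone. This yields the main transfer result.

**Theorem 1.** *Let $f$ be $L$-smooth, not necessarily convex.*

*(i) Suppose the FO trajectory converges to an asymptotically stable equilibrium and lies in $\mathcal B_D$, with $D<\infty$. For every $r>0$ there is $\bar\delta>0$ such that $\sum_k\delta_k^2\le\bar\delta^2$ implies*
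$$\sup_{k\ge0}\|\bar z_k-z_k\|\le r.$$

*(ii) Suppose an $\ell$-Lipschitz function $V$ satisfies $V(z)\ge\|Tz-x^*\|$ and $V(w(z))\le\rho V(z)$ for all $z$, where $\rho\in(0,1)$. Given $\eta>0$, choose*
$$\delta_k=\frac{\eta\rho^{k+1}}{\ell\|B\|(k+1)(k+2)}.\tag{7}$$
*Then*
$$\|\bar x_k-x^*\|\le\rho^k\,(V(0)+\eta)\qquad\text{for all }k\ge0.$$

By Lemma 1(iii), part (ii) applies to every globally exponentially stable FO method, with $\rho$ arbitrarily close to its rate. This includes all four settings of [FBS26] (Remark 1).

### 3.2 Gradient descent, heavy ball and Nesterov's method under strong convexity

**Theorem 2.** *Let $f\in\mathcal F$ and $\eta>0$. With schedule (7) and two function values per iteration, the following bounds hold for all $k$ and $n$.*

*(i) GD. For $h\in(0,2/L)$, $\ell=1$ and $\rho=\max\{|1-h\beta|,|1-hL|\}$,*
$$\|\bar x_k-x^*\|\le\rho^k(\|x^*\|+\eta).$$

*(ii) HB. Let $h_1<2/L$, $0<2h_2<h_1\beta$ and $a=\max_{\lambda\in\{\beta,L\}}|1+h_2-h_1\lambda|$. The positive root $\rho$ of $\rho^2=a\rho+h_2$ is less than one. With $\ell=2$,*
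$$\|\bar x_k-x^*\|\le\rho^k(2\|x^*\|+\eta).$$

*(iii) NAG. For $h_1=1/L$, $h_2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, $\ell=\sqrt{3\kappa}$ and $\rho=(1-\kappa^{-1/2})^{1/2}$,*
$$\|\bar x_k-x^*\|\le\rho^k\big(\sqrt{1+\kappa}\,\|x^*\|+\eta\big).$$

### 3.3 The optimal number of function values

An *$N$-value algorithm* is a measurable, possibly adaptive, randomised procedure that evaluates $f$ at most $N$ times on every run. Its output $\hat x$ must satisfy $\sup_{f\in\mathcal F}E\|\hat x\|<\infty$. Its *bias* is
$$\sup_{f\in\mathcal F}\|E\hat x-x^*\|/R.$$
Let $N^*(\varepsilon)$ be the least $N$ for which bias at most $\varepsilon$ is achievable.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

*(i) Weighted NAG with restarts has bias at most $\varepsilon$ after $2\lceil4\sqrt\kappa\rceil\lceil\log_2(2/\varepsilon)\rceil$ values. Its output satisfies $\|\hat x\|\le e^{Cn}R$, where $C$ depends only on $\kappa$ and $\varepsilon$.*

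*(ii) There is a non-adaptive $(n+1)$-value algorithm with bias at most $\varepsilon$.*

*(iii) For $N\le n-1$, every $N$-value algorithm has bias at least*
$$\frac{\theta^N}{3+(1-\theta^2)N}\ \ge\ \frac{\theta^{2N}}3.$$

*Consequently, for all $n\ge1$, $\kappa\ge2$ and $\varepsilon\le1/4$, with universal constants,*
$$N^*(\varepsilon)=\Theta\big(\min\{n,\ \sqrt\kappa\log(1/\varepsilon)\}\big).$$

### 3.4 Variance and the unweighted methods

The exponential size of the output in Theorem 3(i) cannot be avoided.

**Theorem 4.** *Let $\kappa\ge2$, $\varepsilon\le10^{-3}$ and $N\le n/2$. Every $N$-value algorithm with bias at most $\varepsilon$ satisfies*
$$\sup_{f\in\mathcal F}E\|\hat x\|^2\ge\frac{\varepsilon^2R^2}{4}\,(450\varepsilon)^{-n/2}.$$

For fixed $\kappa$ and $\varepsilon$ in this range, the optimal second moment at the budget of Theorem 3(i) is therefore $e^{\Theta(n)}R^2$. We finally determine how many directions the unweighted methods require.

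**Theorem 5.** *Let $h\in(0,2/L)$ and $c_*=hL/(2-hL)$.*

*(i) If $t>c_*(n+1)$, then ZO-GD satisfies, on every $\beta$-strongly convex $L$-smooth function and from every $x_0$,*
$$\big(E\|x_k-x^*\|^2\big)^{1/2}\le\rho_t^k\|x_0-x^*\|+\frac{h\mu\nu}{1-\rho_t},$$
*where $\rho_t^2=\max_{\lambda\in\{\beta,L\}}\big[(1-h\lambda)^2+h^2\lambda^2\frac{n+1}t\big]<1$.*

*(ii) Fix $c\in(0,c_*)$. For all sufficiently large $n$ and all $t\le cn$, there are such a function and a constant $C$ with the following property. For every $\mu>0$ and every $x_0$ with $\|x_0-x^*\|>C\mu$, ZO-GD satisfies $\sup_k\|Ex_k\|=\infty$.*

*(iii) Fix $\beta,L,R$ with $\kappa\ge2$, an accuracy $\varepsilon\le10^{-3}$, a number of iterations $k$, and the step and momentum parameters. For all sufficiently large $n$, if ZO-GD, ZO-HB or ZO-NAG with $\mu\le R$ has bias at most $\varepsilon$ after $k$ iterations, then $k(t+1)>n/2$.*

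Part (i) is a routine second-moment calculation in the manner of [NS17]. It is included to show that (ii) is sharp. Part (ii) requires a non-quadratic function, since on quadratics the mean of ZO-GD equals the GD iterate for every $t$.

## 4 Numerical examples

The figures below are evaluations of our bounds, not simulations.

*Unweighted GD.* The quadratic experiment in [FBS26] has $n=1000$ and $L=200$. For $h=10^{-4}$ we obtain $c_*(n+1)\approx10.1$, so Theorem 5(i) guarantees stability for $t\ge11$. That paper reports divergence at $t=1$ and convergence at $t=25$.

*Dimension scaling.* Let $\kappa=100$ and $\varepsilon=10^{-3}$. By Theorem 3, a total of $880$ values suffices in every dimension, and at least $23$ are necessary when $n\ge23$. For $n=10^5$, one forward-difference gradient already costs $100{,}001$ values. In that dimension, Theorem 4 shows that any $880$-value algorithm with this bias has worst-case second moment above $10^{-7}\,2^{50000}R^2$.

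## 5 Conclusion and future directions

For the mean iterate, the ZO–FO gap can be closed in the number of function values as well as in the number of iterations. Two values per step recover the FO rate with no residual neighbourhood, and the optimal total cost is $\Theta(\min\{n,\sqrt\kappa\log(1/\varepsilon)\})$. The dimension necessarily reappears in the variance.

We have not determined the best constant in front of $\sqrt\kappa\log(1/\varepsilon)$, whether $n$ values can give arbitrarily small bias, or the optimal variance for budgets between $n/2$ and $n\sqrt\kappa$.

## A Related works and basic definitions

### A.1 Comparison with prior work

The table compares guarantees for smooth strongly convex functions.

| Reference | Quantity controlled | Values per step | Steps, up to logarithms |
|---|---|---|---|
| [NS17], accelerated | Expected error | $2$ | $n\sqrt\kappa$ |
| [Aki26] | Expected error | $2$ | $\sup_x\operatorname{tr}\nabla^2f(x)/\beta\ \ (\ge n)$ |
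| [FPBS26] | Deterministic error | $\Omega(n)$ | As for the FO method |
| [FBS26] | Error of the mean | $t+1$, growing with $n$ | $\kappa^2$ |
| Theorem 2(iii) | Error of the mean | $2$ | $\sqrt\kappa$ |

The first three rows control a stronger quantity than the last two.

### A.2 Basic definitions

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\beta$-strongly convex if $f-\frac\beta2\|\cdot\|^2$ is convex. When both hold, for each $x$ there is a symmetric matrix $S$ with
$$\nabla f(x)=S(x-x^*),\qquad\beta I\preceq S\preceq LI.\tag{8}$$
To see this, average $\nabla^2f_\mu$ over the segment $[x^*,x]$ and let $\mu\to0$ along a subsequence.

An equilibrium $z^e$ is asymptotically stable if $\|w^k(z)-z^e\|\le\Upsilon(\|z-z^e\|,k)$ for all $k$ and all $z$ near $z^e$. Here $\Upsilon$ is of class $\mathcal{KL}$: continuous, increasing from zero in its first argument, and decreasing to zero in its second.

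## B Proofs of Section 2

**Proof of Lemma 1.** Parts (i) and (ii) follow by iterating
$$\|Z_{k+1}-z_{k+1}\|\le\Lambda\|Z_k-z_k\|+\|q_k\|,\qquad V(Z_{k+1})\le\rho V(Z_k)+\ell\|q_k\|.$$

For (iii), choose $J\ge1$ with $C(\rho_0/\rho)^J\le1$ and set $V(z)=\max_{0\le j<J}\rho^{-j}\|w^j(z)-z^e\|$. This function is Lipschitz and satisfies the stated bounds. The term with $j=J$ would be at most the term with $j=0$, so $V\circ w\le\rho V$.

For (iv), choose $a\in(0,r/4]$ such that the stability estimate holds on $\mathcal B_a(z^e)$ and $\Upsilon(a,0)\le r/4$. Choose $J\ge1$ with $\Upsilon(a,J)\le a/2$ and $K$ with $\|z_K-z^e\|\le a/2$. Let $\bar q$ satisfy $\bar q\sum_{i<\max(J,K)}\Lambda^i\le a/2$.

Suppose $\|q_k\|\le\bar q$ for every $k$. Over at most $\max(J,K)$ steps, the perturbed and exact orbits from a common point differ by at most $a/2$. Hence $\|Z_k-z_k\|\le a/2$ for $k\le K$. By induction, $Z_{K+iJ}\in\mathcal B_a(z^e)$ for all $i\ge0$. For $k\ge K$, it follows that $\|Z_k-z^e\|\le r/4+a/2$ and $\|z_k-z^e\|\le r/4$. Thus $\sup_k\|Z_k-z_k\|\le r$. Markov's inequality and a union bound finish the proof. ∎

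**Proof of Lemma 2.** The first bound follows from $\nabla f_\mu(x)=E\nabla f(x+\mu u)$. The second follows from $E[\langle u,g\rangle^2\|u\|^2]=(n+2)\|g\|^2$.

The difference $g_\mu(x)-Q\nabla f(x)$ is an average of $t$ independent terms with mean $\nabla f_\mu(x)-\nabla f(x)$ and norm at most $\frac12L\mu\|u_i\|^3$. Since $E\|u\|^6=n(n+2)(n+4)\le(n+2)^3$, adding the squared mean and the variance gives the third bound. ∎

## C Proofs of the lemmas and theorems of Section 3

**Proof of Lemma 3.** Put $s=L\mu$ and define
$$\psi(u)=\pi^{-n/4}e^{-\|u\|^2/2}e^{if(y+\mu u)/(\mu s)},\qquad\hat\psi(g)=(2\pi s)^{-n/2}\int\psi(u)e^{-i\langle g,u\rangle/s}\,du.$$
The function $|\psi|^2$ is the density of $\mathcal N(0,I/2)$. By Plancherel's theorem, $p=|\hat\psi|^2$ is a probability density.

Both $\psi$ and $\nabla\psi$ belong to $L^1\cap L^2$, and
$$-is\nabla\psi(u)=\big(\nabla f(y+\mu u)+isu\big)\psi(u).$$
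The transform of the left side is $g\hat\psi(g)$. A second application of Plancherel's theorem gives
$$\begin{aligned}\int\|g-\nabla f(y)\|^2p(g)\,dg&=\int\big(\|\nabla f(y+\mu u)-\nabla f(y)\|^2+s^2\|u\|^2\big)|\psi(u)|^2\,du\\&\le\tfrac n2(L^2\mu^2+s^2)=\delta^2.\end{aligned}\tag{9}$$

Let $\pi_y$ be obtained from $p$ by moving all mass outside $\mathcal B_{2G}$ to the origin. If $\|g\|>2G$, then $\|\nabla f(y)\|\le G\le\|g-\nabla f(y)\|$. Hence the bound (9) also holds for $\pi_y$.

The factor $\pi^{-n/4}e^{-\|u\|^2/2}$ is $(4\pi)^{n/4}$ times the standard Gaussian density. Expanding $|\hat\psi|^2$ therefore gives
$$p(g)=(\pi s^2)^{-n/2}\,E_{u,u'}\cos\left(\frac{f(y+\mu u)-f(y+\mu u')-\mu\langle g,u-u'\rangle}{L\mu^2}\right).$$
Since $\operatorname{vol}(\mathcal B_{2G})=\pi^{n/2}(2G)^n/\Gamma(n/2+1)$, we obtain $E[\omega\mid\xi]=\operatorname{vol}(\mathcal B_{2G})\,p(\xi)$. By (5),
$$E[W\Psi(g)]=\int_{\mathcal B_{2G}}\Psi p+\Big(1-\int_{\mathcal B_{2G}}p\Big)\Psi(0)=\int\Psi\,d\pi_y.$$
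Finally, $\Gamma(n/2+1)\ge(n/2e)^{n/2}$ gives $|\omega|\le(2\sqrt{2e}\,G/\delta)^n\le(5G/\delta)^n$. ∎

**Proof of Lemma 4.** Every oracle call is valid, since $\|\nabla f(y)\|\le G_0+L\|y\|$. Define the Markov chain $Z_{k+1}=AZ_k+B\gamma_k$, where $\gamma_k$ has conditional law $\pi_{PZ_k}$ with tolerance $\delta_k$. By Lemma 3, it satisfies (3) with $q_k=B(\gamma_k-\nabla f(PZ_k))$.

For each $k$, the variables $Z_k$, $\zeta_k$ and $M_k$ are bounded, so all expectations exist. Put $\Psi_k(z)=\int\Psi(Az+Bg)\,d\pi_{Pz}(g)$, which is Borel and locally bounded. Conditioning on the past, applying Lemma 3 and using induction on $k$ gives
$$E[M_{k+1}\Psi(\zeta_{k+1})]=E[M_k\Psi_k(\zeta_k)]=E\Psi_k(Z_k)=E\Psi(Z_{k+1}).\qquad∎$$

**Proof of Theorem 1.** By Lemma 4, $\bar z_k=E\Pi(Z_k)$.

For (i), the projection is non-expansive and fixes $z_k$. Applying Lemma 1(iv) with radius $r/2$ gives
$$\|\bar z_k-z_k\|\le r/2+2D\,\bar q^{-2}\|B\|^2\bar\delta^2,$$
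which is at most $r$ for small $\bar\delta$.

For (ii), Jensen's inequality gives $\|\bar x_k-x^*\|\le EV(Z_k)$. Now apply Lemma 1(ii), schedule (7) and $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$. ∎

**Proof of Theorem 2.** In each case we exhibit a function $V$ for Theorem 1(ii).

(i) By (8), $V(x)=\|x-x^*\|$ is suitable.

(ii) The hypotheses give $a+h_2<1$, so $\rho<1$ and $h_2/\rho\le\rho$. Write the state as $(x_-,x)$. By (8), the next point satisfies $\|x_+-x^*\|\le a\|x-x^*\|+h_2\|x_--x^*\|$. Hence $V=\|x-x^*\|+(h_2/\rho)\|x_--x^*\|$ is suitable.

(iii) We use the standard potential for NAG [BG19] and verify its decrease from an arbitrary state. Translate so that $x^*=0$ and $f(x^*)=0$. Put
$$\tau=\kappa^{-1/2},\qquad v=x_-+(x-x_-)/\tau,\qquad\mathcal E=f(x)+\tfrac\beta2\|v\|^2.$$
With $y=x+h_2(x-x_-)$ and $g=\nabla f(y)$, we have
$$y-x=\tau(v-y),\qquad x_+=y-g/L,\qquad v_+=(1-\tau)v+\tau y-\tau g/\beta.$$
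Smoothness gives $f(x_+)\le f(y)-\|g\|^2/(2L)$. Convexity of the squared norm gives
$$\tfrac\beta2\|v_+\|^2\le\tfrac\beta2\big((1-\tau)\|v\|^2+\tau\|y\|^2\big)-\langle g,\tau y+(1-\tau)(y-x)\rangle+\|g\|^2/(2L).$$
Adding these inequalities yields
$$\mathcal E_+\le(1-\tau)\big[f(y)+\langle g,x-y\rangle+\tfrac\beta2\|v\|^2\big]+\tau\big[f(y)-\langle g,y\rangle+\tfrac\beta2\|y\|^2\big].$$
The first bracket is at most $\mathcal E$ by convexity. The second is non-positive by strong convexity. Thus $V=\sqrt{2\mathcal E/\beta}$ contracts by $\rho$, and $V\ge\|x\|$.

Since $\|\nabla f\|^2\le2Lf$, the function $\sqrt{2f/\beta}$ is $\sqrt\kappa$-Lipschitz. The map $(x_-,x)\mapsto v$ is $\sqrt{2\kappa}$-Lipschitz, so $V$ is $\sqrt{3\kappa}$-Lipschitz. At the initial state $v=x$, and $V$ is at most $\sqrt{1+\kappa}$ times the initial distance. ∎

**Proof of Theorem 3(i).** The accelerated method of [BT09] is NAG with step $1/L$ and prescribed momenta in $[0,1]$. Theorem 4.4 of that paper states that $f(x_j)-f(x^*)\le2L\|x_0-x^*\|^2/(j+1)^2$. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $x^*$. With restarts, $K=\lceil4\sqrt\kappa\rceil\lceil\log_2(2/\varepsilon)\rceil$ steps reach distance $\varepsilon R/2$.

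The restarted method has the form (2) with $\|A_k\|,\|P_k\|\le3$ and $\|B\|=1/L$, so its update maps are $6$-Lipschitz. Take $\delta_k=\varepsilon LR\,6^{-K}/2$. Lemmas 4 and 1(i) show that the weighted mean is within $\varepsilon R/2$ of the FO output.

Finally, $\|\zeta_{k+1}\|\le9\|\zeta_k\|+2R$. Hence $\|\zeta_k\|\le(9^k-1)R/4$, and the bound $G$ at step $k$ is at most $9^kLR$. Lemma 3 gives $|W_k|\le4(10\cdot54^K/\varepsilon)^n$. Multiplying $K$ such factors proves the bound on $\|\hat x\|$. ∎

**Proof of Theorem 3(ii).** We express the minimiser through the change of variables underlying the Kac–Rice formula [AW09]. An integration by parts then saves one query.

*Step 1: an integral representation.* Let $a=\beta\varepsilon R/4$ and $\delta\in(0,a]$. Put $\mu=\delta/(L\sqrt n)$ and $F=f_\mu$. Fix a smooth probability density $\varphi$ supported in $\mathcal B_a$. Also fix a smooth map $\chi:\mathbb R^n\to\mathbb R^n$ supported in $\mathcal B_{3R}$ with $\chi(x)=x$ on $\mathcal B_{2R}$.

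Since $\nabla F$ is a diffeomorphism of $\mathbb R^n$, the function $\varphi(\nabla F)\det\nabla^2F$ is a probability density. On its support, Lemma 2 gives $\|\nabla f(x)\|\le2a$, and so $\|x-x^*\|\le\varepsilon R/2$. Therefore
$$\mathcal I=\int\chi\,\varphi(\nabla F)\det\nabla^2F\,dx\qquad\text{satisfies}\qquad\|\mathcal I-x^*\|\le\varepsilon R/2.$$

Let $H(g)=\int_{-\infty}^{g_1}\varphi(s,g_2,\dots,g_n)\,ds$, a smooth Lipschitz function. By the chain rule,
$$\det\big(\nabla(H\circ\nabla F),\nabla\partial_2F,\dots,\nabla\partial_nF\big)=\varphi(\nabla F)\det\nabla^2F.$$
Stokes' theorem, applied to the compactly supported form $\chi_iH(\nabla F)\,d(\partial_2F)\wedge\dots\wedge d(\partial_nF)$, now gives
$$\mathcal I_i=-\int H(\nabla F)\det(\nabla\chi_i,\nabla\partial_2F,\dots,\nabla\partial_nF)\,dx.\tag{10}$$

*Step 2: the estimator.* Draw $X$ uniformly from $\mathcal B_{3R}$. Call (4)–(5) at $X$ with $G=4LR$ and tolerance $\delta$, obtaining $(g,W)$. Let $f_0$ be one of the two values used in this call. For independent standard Gaussian vectors $v^2,\dots,v^n$, set
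$$c_j=\mu^{-2}\big(f(X+\mu v^j)-f_0\big)\big(v^j_j\,v^j-e_j\big),$$
and output
$$\hat x_i=-\operatorname{vol}(\mathcal B_{3R})\,W\,H(g)\det(\nabla\chi_i(X),c_2,\dots,c_n).$$
This uses $n+1$ values, at points that do not depend on $f$. The differences of values are bounded by polynomials in the Gaussian norms, uniformly over $\mathcal F$. Hence $\sup_{\mathcal F}E\|\hat x\|<\infty$.

*Step 3: the bias.* Differentiating the Gaussian kernel gives $\nabla^2F(x)=\mu^{-2}E[f(x+\mu v)(vv^\top-I)]$. Conditionally on $X$ and the oracle's randomness, the columns $c_j$ are thus independent with means $\nabla\partial_jF(X)$. By multilinearity, the conditional mean of the determinant is the determinant in (10).

Lemmas 2 and 3 give $|E[WH(g)\mid X]-H(\nabla F(X))|\le2\delta\operatorname{Lip}(H)$. By Hadamard's inequality,
$$|E\hat x_i-\mathcal I_i|\le2\delta\operatorname{Lip}(H)\operatorname{vol}(\mathcal B_{3R})\,L^{n-1}\sup\|\nabla\chi_i\|.$$
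The coefficient of $\delta$ depends on neither $f$ nor $\delta$. A sufficiently small $\delta$ gives $\|E\hat x-\mathcal I\|\le\varepsilon R/2$. ∎

**Proof of Theorem 3(iii).** If $N=0$, the bias is at least one, by considering $x^*=\pm Re_1$. Assume $N\ge1$, and put $m=N+1\le n$ and $\tau=\sqrt{1-\theta^2}$. Let $U$ be Haar distributed on $O(m)$, and write
$$U=\begin{bmatrix}C&b\\c^\top&d\end{bmatrix},\qquad C\in\mathbb R^{N\times N},\qquad v_x=(\theta x,1)\quad(x\in\mathbb R^N).$$

*Step 1: the instances.* For $(x,y)\in\mathbb R^N\times\mathbb R$, define
$$F_U(x,y)=\tfrac12\|x-\theta Cx-b\|^2+\tfrac12\big(\tau^2y-\tau(\theta c^\top x+d)\big)^2.$$
This value depends on $U$ only through $Uv_x$. The Hessian is $(I-\theta K)^\top(I-\theta K)$, where $K(x,y)=(Cx,\ \tau c^\top x+\theta y)$. By Cauchy–Schwarz,
$$\|K(x,y)\|^2\le\|Cx\|^2+(c^\top x)^2+y^2=\|x\|^2+y^2.$$
The spectrum of the Hessian therefore lies in $[(1-\theta)^2,(1+\theta)^2]$. The ratio of these endpoints is $\kappa$.

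The minimiser is $(x_U,\phi_U/\tau)$, where
$$x_U=(I-\theta C)^{-1}b,\qquad\phi_U=d+\theta c^\top x_U.$$
Since $Uv_{x_U}=(x_U,\phi_U)$ and $U$ preserves norms, $\tau^2\|x_U\|^2+\phi_U^2=1$. So the minimiser has norm $1/\tau$. Consequently,
$$f_U(z)=\frac{\beta\tau^2R^2}{(1-\theta)^2}\,F_U\Big(\frac{(z_1,\dots,z_m)}{\tau R}\Big)+\frac\beta2\sum_{i>m}z_i^2$$
belongs to $\mathcal F$, and coordinate $m$ of its minimiser equals $R\phi_U$.

*Step 2: the determinant is hidden.* Suppose we observe at most $m-1$ products $Uv_1,Uv_2,\dots$, with each vector chosen from the earlier answers. By induction, the conditional law of $U$ is uniform on the orthogonal matrices consistent with the answers. This law is invariant under right multiplication by a reflection fixing all the $v_j$. Hence
$$E[\det U\mid\text{the observed products}]=0.\tag{11}$$
For each fixed seed, an $N$-value algorithm on $f_U$ observes no more than this. The uniform first-moment bound permits Fubini's theorem, so $E[\hat x_m\det U]=0$. Since $|\det U|=1$,
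$$\text{bias}\ \ge\ R^{-1}\big|E[(\hat x_m-R\phi_U)\det U]\big|=\big|E[\phi_U\det U]\big|.\tag{12}$$

*Step 3: the correlation.* Let $(p,\alpha)\in\mathbb R^N\times\mathbb R$ be uniform on the unit sphere. We claim that
$$E[\phi_U\det U]=(-\theta)^N\,E\,\frac{\alpha^2}{\tau^2+\theta^2\alpha^2}.\tag{13}$$

Let $\varphi$ be an even, continuous, compactly supported probability density on $\mathbb R^N$. The function $x\mapsto(Uv_x)_m$ is affine, and $\det(I-\theta C)>0$. Substituting $\xi=(I-\theta C)x-b$ therefore gives
$$\phi_U=\int(Uv_x)_m\,\varphi\big(x-(Uv_x)_{1:N}\big)\det(I-\theta C)\,dx.\tag{14}$$
The integrand is bounded and compactly supported, uniformly in $U$.

Expand in principal minors:
$$\det(I-\theta C)=\sum_{J\subseteq\{1,\dots,N\}}(-\theta)^{|J|}\det C_{JJ}.$$
If $|J|<N$, then $Uv_x$ and $\det C_{JJ}$ are determined by at most $N$ products with $U$. By (11), $E[\det U\det C_{JJ}\mid Uv_x]=0$. For the remaining term, Cramer's rule and $U^{-1}=U^\top$ give $\det U\det C=d$. Symmetry on $v_x^\perp$ gives $E[U\mid Uv_x]=(Uv_x)v_x^\top/\|v_x\|^2$. It follows that
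$$E[\det U\det(I-\theta C)\mid Uv_x]=(-\theta)^N(Uv_x)_m/\|v_x\|^2.$$
Multiply (14) by $\det U$ and take expectations. Since $Uv_x$ has the law of $\|v_x\|(p,\alpha)$,
$$E[\phi_U\det U]=(-\theta)^NE\Big[\alpha^2\int\varphi(x-\|v_x\|p)\,dx\Big].\tag{15}$$

For fixed $p$, the map $x\mapsto x-\|v_x\|p$ is the identity minus a smooth $\theta$-contraction, and hence a diffeomorphism. Its Jacobian determinant is $1-\theta^2\langle p,x\rangle/\|v_x\|\ge1-\theta$. At the unique zero of the map, this equals $1-\theta^2\|p\|^2=\tau^2+\theta^2\alpha^2$.

Let the support of $\varphi$ shrink to the origin. The inner integral in (15) is at most $(1-\theta)^{-1}$ and converges to $(\tau^2+\theta^2\alpha^2)^{-1}$. Dominated convergence proves (13).

*Step 4: conclusion.* We have $E\alpha^2=1/m$ and $E\alpha^4=3/(m(m+2))$. By Cauchy–Schwarz,
$$E\frac{\alpha^2}{\tau^2+\theta^2\alpha^2}\ge\frac{(E\alpha^2)^2}{\tau^2E\alpha^2+\theta^2E\alpha^4}\ge\frac1{\tau^2m+3\theta^2}\ge\frac1{3+\tau^2N}.$$
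With (12) and (13), this proves the first bound. The second follows from $1+\tau^2N/3\le e^{\tau^2N/3}\le\theta^{-N}$, using $\tau^2\le-2\log\theta$.

Finally, $\log(1/\theta)\le2/(\sqrt\kappa-1)$, so
$$N^*(\varepsilon)\ge\min\Big\{n,\ \frac{\sqrt\kappa-1}{4}\log\frac1{3\varepsilon}\Big\}.$$
Parts (i) and (ii) match this bound up to constants when $\kappa\ge2$ and $\varepsilon\le1/4$. ∎

**Proof of Theorem 4.** We compare a quadratic with a copy that is modified only near its minimiser. We may assume $N\ge1$, since otherwise the bias is at least one.

*Step 1: the instances.* Let $\psi(x)=x_1(1-\|x\|^2)_+^2$. Inside the unit ball,
$$\nabla^2\psi=-4(1-\|x\|^2)(e_1x^\top+xe_1^\top+x_1I)+8x_1xx^\top.$$
This matrix has norm at most $12\|x\|-4\|x\|^3\le8$. The gradient vanishes on the unit sphere, so $\psi$ is $8$-smooth. Put $r=96\varepsilon R$. For $\|a\|=R/2$, define
$$f_a^0(x)=\frac{L+\beta}4\|x-a\|^2,\qquad f_a^1(x)=f_a^0(x)+\frac{(L-\beta)r^2}{16}\,\psi\Big(\frac{x-a}r\Big).$$
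Both functions are $\beta$-strongly convex and $L$-smooth. They agree outside $\mathcal B_r(a)$, so both minimisers lie in that ball and both functions belong to $\mathcal F$. The distance between their minimisers is at least
$$\|\nabla f_a^1(a)\|/L=(1-1/\kappa)\,r/16\ge3\varepsilon R.$$

*Step 2: the modification is rarely found.* Draw $a$ uniformly from the sphere of radius $R/2$, and fix the algorithm's seed. A query to $f_a^0$ at $x$ reveals only $\langle a,x\rangle$. Orthonormalise the queries as they arrive, and pad them to $N$ vectors. By rotational invariance and induction, the resulting inner products with $a$ have the law of its first $N$ coordinates.

A query in $\mathcal B_r(a)$ requires $a$ to lie within distance $r$ of the span of these vectors. That distance has the law of the norm of $j=n-N\ge n/2$ coordinates of $a$.

By [DG03, Lemma 2.2], for $b<1$, the squared norm of $j$ coordinates of a uniform unit vector is at most $bj/n$ with probability at most $(eb)^{j/2}$. Take $b=2(192\varepsilon)^2$, so that $bj/n\ge(2r/R)^2$ and $eb\le(450\varepsilon)^2<1$. The probability of querying $\mathcal B_r(a)$ is then at most $p_0=(450\varepsilon)^{n/2}$. Averaging over seeds, we can fix one $a$ for which this bound holds over the algorithm's randomness.

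*Step 3: conclusion.* Run the algorithm on $f_a^0$ and $f_a^1$ with the same seed. The outputs agree except on an event of probability at most $p_0$. Their means differ by at least $3\varepsilon R-2\varepsilon R$. By Cauchy–Schwarz,
$$\varepsilon R\le2\sqrt{p_0}\,\sup_{f\in\mathcal F}\big(E\|\hat x\|^2\big)^{1/2}.\qquad∎$$

**Proof of Theorem 5.** (i) Put $e=x-x^*$. By (8) and Lemma 2,
$$E\|e-hQ\nabla f(x)\|^2=\|(I-hS)e\|^2+h^2\tfrac{n+1}t\|Se\|^2\le\rho_t^2\|e\|^2,$$
where we used convexity of the expression in each eigenvalue of $S$. The condition $t>c_*(n+1)$ is equivalent to $hL(1+\frac{n+1}t)<2$, and hence to $\rho_t<1$. Minkowski's inequality gives
$$(E\|x_{k+1}-x^*\|^2)^{1/2}\le\rho_t(E\|x_k-x^*\|^2)^{1/2}+h\mu\nu,$$
and iteration proves the claim.

(ii) Let $m_{n,t}=E\|e_1-hLQe_1\|$. This is non-increasing in $t$ by Jensen's inequality, because an average of $t+1$ terms is the average of its leave-one-out averages.

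The vector $Qe_1$ has the law of $(Y,\sqrt{Y/t}\,\xi)$, where $Y\sim\chi_t^2/t$ and $\xi\sim\mathcal N(0,I_{n-1})$ are independent. For $t=\lfloor cn\rfloor$ and $n\to\infty$,
$$\|e_1-hLQe_1\|^2\longrightarrow(1-hL)^2+h^2L^2/c>1$$
in probability. Hence $m_{n,t}>1$ for all large $n$ and all $t\le cn$.

Choose $\gamma\in(0,L-\beta]$ with $m':=m_{n,t}-h\gamma\sqrt{n+2}>1$, and take
$$f(x)=\tfrac L2\|x\|^2-\tfrac\gamma2\langle e_1,x\rangle_+^2.$$
This function is $\beta$-strongly convex and $L$-smooth, with minimiser $0$. Since $\|\nabla f(x)-Lx\|\le\gamma\|x\|$, rotational invariance and Lemma 2 give
$$E\|x_{k+1}\|\ge m'E\|x_k\|-h\mu\nu.$$
Thus $E\|x_k\|\to\infty$ whenever $\|x_0\|>h\mu\nu/(m'-1)$.

We now transfer this growth to the mean. The function $(s,g)\mapsto E|s-\langle e_1,Qg\rangle|$, for unit vectors $g$, is continuous and coercive in $s$. It never vanishes, because $\langle e_1,Qg\rangle$ has variance $(1+g_1^2)/t$. Let $c_0>0$ be its minimum. Then $y_k=\langle e_1,x_k\rangle$ satisfies
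$$E|y_{k+1}|\ge hc_0\beta\,E\|x_k\|-h\mu\nu\longrightarrow\infty.$$
Jensen's inequality gives $\partial_1f_\mu(x_k)\le Ly_k-\gamma(y_k)_+$. Therefore
$$Ey_{k+1}\ge\big(1-hL+\tfrac{h\gamma}2\big)Ey_k+\tfrac{h\gamma}2E|y_k|.$$
The last term diverges, so $Ey_k$ cannot remain bounded.

(iii) For $f\in\mathcal F$, let $a_j$ be the root mean square of the norm of the unweighted method's state at step $j$. By Lemma 2,
$$a_{j+1}\le\|A\|a_j+\|B\|\big(L\sqrt{n+2}\,(R+\|P\|a_j)+R\nu\big).$$
For fixed $k$, this bounds $a_k$ by a polynomial in $n$, uniformly in $f$, $t$ and $\mu\le R$. The method uses at most $k(t+1)$ values. If this number were at most $n/2$, Theorem 4 would force $\sup_{\mathcal F}a_k^2\ge\frac14\varepsilon^2R^22^{n/2}$, which is impossible for large $n$. ∎

## D Complementary remarks on the results of Section 3

**Remark 1 (The settings of [FBS26]).** The FO dynamics in Theorems 3–6 of that paper are all globally exponentially stable, so Theorem 1(ii) applies to each.

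- Their GD condition implies $h<2/L$.
- Their HB condition is $4h_2(1+h_2)+4h_1h_2L+2h_1^2L^2<h_1(1+h_2)\beta$. It implies $4h_2<h_1\beta$ and $h_1<\beta/(2L^2)$, so Theorem 2(ii) applies.
- Their NAG condition is $(1-h_1\beta+2h_1^2L^2)(1+2h_2)^2<1$. It implies $h_1<1/L$ and $\varrho:=(1-h_1\beta)(1+2h_2)<1$. By (8), $\|x_{k+1}-x^*\|\le\varrho\max\{\|x_k-x^*\|,\|x_{k-1}-x^*\|\}$.
- Their regularised GD has $A=cI$ with $c^2+4cLh+2L^2h^2<1$. Hence $c+hL<1$, and the update is a contraction.

**Remark 2 (Compatibility with pathwise guarantees).** Let $y_k$ be the integrable iterates of any other method using two values per step, and fix $p\in(0,1)$. Before the run, choose to report the sequence $y_k$, the sequence $-2(1-p)y_k/p$, or the sequence $2T\tilde z_k/p$, with probabilities $1-p$, $p/2$ and $p/2$. The resulting method uses two values per step and has mean $\bar x_k$. With probability at least $1-p$, its entire trajectory is that of the other method. Theorem 2 can thus be combined with any high-probability guarantee, although Theorem 4 still applies.

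**Remark 3 (The budget).** The bound on the number of values holds on every run, as it does in [FBS26]. A bound on the expected number would make the question trivial: one could run an expensive method with a small probability $p$ and multiply its output by $1/p$.
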